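# How steep can a learning curve be? Sharp limits for nearest neighbour anomaly detectors

Claude

*Autonomous unpublished manuscript*

**Abstract** The learning curves of the isolation ensemble iNNE have been observed to be steeper than those of the distance ensemble aNNE. This paper determines how steep either can be. With $t$ samples of size $\psi$, one more instance per sample changes the AUC of aNNE by at most $\sqrt{t/(2\pi)}/\psi$. The AUC of iNNE can rise faster by a factor of order $\min\{d,\log\psi,\log(1/\varepsilon)\}$, and no more, where $d$ is the dimension and $\varepsilon$ is the contamination rate. Up to an absolute constant, it cannot fall faster. We also characterise the learning curves of a single nearest neighbour detector and show that their closure does not depend on the contamination rate.

**Keywords** Learning curve · Anomaly detection · Nearest neighbour · Hubness · AUC

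## 1 Introduction

The learning curve of a subsampling anomaly detector records its accuracy against the sample size $\psi$. Ting et al. (2017) found that for nearest neighbour detectors the curve often improves and then deteriorates, a behaviour they called gravity-defiant.

They also reported that the curves of iNNE are almost always steeper than those of aNNE. Their theory does not cover this observation, since it treats iNNE by analogy with aNNE. This raises a question: *how fast can each detector's accuracy change with the sample size, and is the limit the same in both directions?*

The contributions of this paper are:

1. Bounds on the steepness of iNNE that are sharp, up to absolute constants, in sample size, ensemble size, dimension and contamination rate simultaneously. iNNE can be steeper than aNNE by an unbounded factor, but only where more data helps.
2. The exact limits for aNNE. The extreme curves are Gamma distribution functions whose shape parameter is the ensemble size.
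3. A complete description, up to pointwise limits, of the learning curves of a single nearest neighbour detector (1NN).

The main tool is an inequality for non-monotone families of sets, related to Reimer's theorem on union-closed families.

Section 2 reviews earlier work. Section 3 analyses iNNE, and Sect. 4 treats aNNE and 1NN. A discussion and conclusion follow. All proofs are in the Appendix.

## 2 What is known about the shape of these curves

Sugiyama and Borgwardt (2013) bounded the success probability of 1NN with a small sample. Bandaragoda et al. (2014) introduced iNNE. Ting et al. (2017) bounded the AUC of 1NN using covering radii. The leading term of their upper bound contains the factor $\psi\alpha^\psi$, where $\alpha=1-\varepsilon$. Gu et al. (2019) obtained finite-sample guarantees for nearest neighbour scores through the distance to a measure.

For supervised learning, Viering and Loog (2023) survey the known curve shapes. Chen et al. (2021) showed that the risk of linear regression, as a function of dimension, can follow any pattern of ascents and descents. We know of no earlier distribution-free analysis of the steepness of anomaly detection curves.

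Several of our tools have precedents. Hubs, points that are the nearest neighbour of unusually many others, were studied by Radovanović et al. (2010). Boppana (1997) and Scheder and Tan (2013) bounded the sensitivity of a Boolean formula by the width of its clauses. Our Lemma 2 is in that spirit, and its proof adapts the encoding idea of Razborov (1995).

Reimer (2003) proved that the members of a union-closed family $\mathcal A$ have average size at least $\frac12\log_2|\mathcal A|$. One-sided influence bounds for such families appear in Karpas (2017) and Gendler (2025). Our Lemma 3 is a Reimer-type inequality for a wider class of families and for samples of fixed size.

## 3 Theoretical analysis

### 3.1 Preliminary

Let $m$ be Euclidean distance on $\mathbb R^d$. A *problem* consists of absolutely continuous distributions $\mu_N$ of normal instances and $\mu_A$ of anomalies, and a contamination rate $\varepsilon\in(0,1/2]$. Put $\alpha=1-\varepsilon$ and $\mu=\alpha\mu_N+\varepsilon\mu_A$.

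A problem is *regular* if $\mu_N$ and $\mu_A$ have piecewise constant densities on disjoint finite unions of cubes. Regular problems satisfy the density and convexity assumptions of Ting et al. (2017). Our upper bounds hold for all problems, and our examples are regular.

Let $Y_1,Y_2,\dots$ be independent with law $\mu$, and let $D_n=\{Y_1,\dots,Y_n\}$. An ensemble uses $t$ independent copies $D^1,\dots,D^t$ of $D_\psi$. Logarithms are natural unless a base is shown. In bounds, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.2 Definitions of the detectors and AUC

For an ordered pair $z=(y,y')$ of distinct points, let $B_z$ be the open ball with centre $y$ and radius $r_z=m(y,y')$. Write $v_z=v(y,y')=\mu(B_z)$. The pair *covers* $x$ if $x\in B_z$. It is *active* in a finite set $D$ if $y,y'\in D$ and $B_z\cap D=\{y\}$. The balls of the active pairs are the hyperspheres of iNNE. We will often use the following property.

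> **(P)** A pair that is active in $D$ is active in every subset of $D$ containing its two points.

Order the pairs by increasing radius, breaking ties lexicographically. The *winner* for $x$ in $D$ is the first active pair $z$ covering $x$. Put $W(x;D)=1/r_z$, or $W(x;D)=0$ if there is no winner. As in Algorithm 2 of Ting et al. (2017), iNNE regards a small value of $\sum_iW(x;D^i)$ as anomalous. aNNE regards a large value of $\sum_iq(x;D^i)$ as anomalous, where $q(x;D)=\min_{y\in D}m(x,y)$.

Let $\chi(u)$ equal $0$, $\frac12$ or $1$ according as $u$ is negative, zero or positive. For independent test instances $x\sim\mu_A$ and $x'\sim\mu_N$, the expected AUCs are

$$A_{\rm i}(\psi)=E\,\chi\Big(\sum_{i=1}^t\big[W(x';D^i)-W(x;D^i)\big]\Big),\qquad A_{\rm a}(\psi)=E\,\chi\Big(\sum_{i=1}^t\big[q(x;D^i)-q(x';D^i)\big]\Big).$$

### 3.3 Modelling the hyperspheres through hubness

Define the *hubness* of $x$ by

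$$H_n(x)=1+n\int e^{-nv(y,x)/4}\,\mu(dy).$$

This is a smoothed count of the sample points that would have $x$ as their nearest neighbour.

**Lemma 1** *For all $n$ and $x$,*

$$H_n(x)\le1+\min\{n,4\cdot5^d\},\qquad H_{n+1}(x)\le2H_n(x),\qquad\int H_n\,d\mu\le5,$$

*and*

$$n^2\int 1\{x\in B_z\}\,e^{-nv_z/4}\,\mu^2(dz)\le4(H_n(x)-1).\tag{1}$$

Say that $y\in D$ *shields* $x$ if $W(x;D\setminus\{y\})>W(x;D)$. Let $N(x;D)$ be the number of shielding points. It is only logarithmic in the hubness.

**Lemma 2** *For $n\ge12$, $E\,N(x;D_n)^3\le C\log^3(eH_n(x))$.*

Call a measurable family $\mathcal A$ of finite sets *$k$-certified* if every $D\notin\mathcal A$ has a subset $T$, with $|T|\le k$, such that no set between $T$ and $D$ belongs to $\mathcal A$. We call $T$ a *certificate*. The 1-certified families are exactly the union-closed families. By (P), the family $\{D:W(x;D)\le w\}$ is 2-certified.

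A point $y$ of $D\in\mathcal A$ is *essential* if $D\setminus\{y\}\notin\mathcal A$.

**Lemma 3** *Let $\mathcal A$ be $k$-certified, $k\ge1$, and let $f_n=P(D_n\in\mathcal A)$. Let $\eta_n$ be the probability that $D_n$ belongs to $\mathcal A$ and has more than $n/10$ essential points. For $n\ge10k$,*

$$f_n-f_{n+1}\le\frac{2k}{n}f_n\log\frac2{f_n}+2\sum_{r\ge1}2^{-r}\eta_{n+r+1}.$$

The main term carries the factor $f_n$, so the bound remains useful for rare events. This is what produces $\sqrt t$ rather than $t$ below.

### 3.4 Characterisation of the steepness of iNNE

The three lemmas give a one-sided estimate for a single ensemble member. Only the hubness of $x'$ appears in it.

**Lemma 4** *Fix $x,x'\in\mathbb R^d$, $a\in[0,1]$ and a non-decreasing $\varphi:\mathbb R\to[0,1]$. Put $g(D)=\varphi(W(x';D)-W(x;D))$, and let $\|\cdot\|_n$ be the $L^2$ norm under the law of $D_n$. For $\psi\ge22$,*

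$$Eg(D_\psi)-Eg(D_{\psi+1})\le\frac{C\log(eH_\psi(x'))}{\psi}\big(\|g-a\|_\psi+\|g-a\|_{\psi+1}\big)+\frac C{\psi^2}.$$

Define

$$\Lambda=\min\{d,\ \log(e\psi),\ \log(e/\varepsilon)\}.$$

**Theorem 1** *For every problem, every $t\ge1$ and every $\psi\ge2$,*

$$-\frac{C\sqrt t}{\psi}\ \le\ A_{\rm i}(\psi+1)-A_{\rm i}(\psi)\ \le\ \frac{C\Lambda\sqrt t}{\psi}.$$

To state sharpness, fix $d,\varepsilon,t,\psi$. Let $w^\uparrow$ be the least $j\ge1$ such that some regular problem has $A_{\rm i}(\psi+j)-A_{\rm i}(\psi)\ge\frac12$. Define $w^\downarrow$ in the same way for a fall of at least $\frac12$.

**Theorem 2** *There are absolute constants $t_0,\psi_0$ such that, for all $d\ge3$, $\varepsilon\in(0,\frac12]$, $t\ge t_0$ and $\psi\ge\psi_0$,*

$$w^\uparrow\asymp\Big\lceil\frac{\psi}{\Lambda\sqrt t}\Big\rceil,\qquad w^\downarrow\asymp\Big\lceil\frac{\psi}{\sqrt t}\Big\rceil,$$

*with absolute implied constants.*

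Informally, suppose that $K$ separate regions can each supply a hypersphere covering a point. A region stops doing so once it holds two sample points. The last regions fill when their expected occupancy is about $\log K$, so coverage disappears over a relative change of about $1/\log K$ in sample size.

The dimension, the sample size and the total probability of such hubs each limit $K$. Anomalies are rare enough that all of them can be large hubs, whereas most normal instances cannot be. Losing coverage makes a point look anomalous, so the fast transition raises the AUC. Theorem 1 shows that no other mechanism does better in either direction.

## 4 What are the corresponding limits for aNNE and 1NN?

### 4.1 The effect of ensemble size

Let $G_t$ be the distribution function of a sum of $t$ independent standard exponential variables. For $\lambda>1$, put $\Phi_\lambda(a)=G_t(\lambda G_t^{-1}(a))$.

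**Theorem 3** *For every problem, every $t\ge1$ and all $\psi<\psi'$, with $\lambda=\psi'/\psi$,*

$$1-\Phi_\lambda(1-A_{\rm a}(\psi))\le A_{\rm a}(\psi')\le\Phi_\lambda(A_{\rm a}(\psi)).\tag{2}$$

*In particular,*

$$|A_{\rm a}(\psi')-A_{\rm a}(\psi)|\le\sqrt{\frac t{2\pi}}\,\log\frac{\psi'}{\psi}.$$

*For every $\theta>0$, the curves $G_t(\theta\psi)$ and $1-G_t(\theta\psi)$ are pointwise limits of learning curves of regular problems, with $d$ and $\varepsilon$ allowed to vary. Hence neither side of (2) can be improved.*

Ensemble size therefore affects which expected learning curves are possible, as well as the variance of the scores. A single detector obeys $A_{\rm a}(2\psi)\ge A_{\rm a}(\psi)^2$, while a large ensemble can fall from nearly 1 to nearly 0 in one step.

### 4.2 All learning curves of 1NN

**Theorem 4** *Let $t=1$ and fix $\varepsilon$. A sequence $(a_\psi)_{\psi\ge1}$ is a pointwise limit of curves $A_{\rm a}$ of regular problems with contamination rate $\varepsilon$, in unrestricted dimension, if and only if*

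$$a_\psi=\int_0^1\psi(1-u)^{\psi-1}h(u)\,du\tag{3}$$

*for some measurable $h:[0,1]\to[0,1]$.*

After a change of variable, (3) is Markov's moment problem (see Diaconis and Freedman 2004). Every curve is a superposition of shapes $\psi s^{\psi-1}$, and the value $s=\alpha$ has no special role.

For example, let $h$ be the indicator of the union of the intervals $[20^{-2i-1},20^{-2i+1}]$ over even $i\ge2$. At $\psi=400^i$, the kernel in (3) gives the $i$-th interval mass at least $1-1/20-e^{-20}$. So at any contamination rate, a regular problem can have an AUC that alternates between above 0.9 and below 0.1 any prescribed number of times.

## 5 Discussion

### 5.1 Searching for the sample size

By Theorem 1, replacing $\psi$ by any $\psi'>\psi$ costs iNNE at most $C\sqrt t\log(\psi'/\psi)$ in AUC. Consider a geometric grid with ratio $1+c\delta/\sqrt t$, rounded to integers. Rounding the optimal size upwards to this grid loses at most $\delta$, whatever the dimension and contamination rate. Theorem 2 shows that a comparable downward error can lose $\frac12$ when $\Lambda$ is large.

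### 5.2 Scope of the analysis

These are worst-case results. They do not establish that hubs caused the steepness seen on any particular dataset. They concern independent samples and the version of the iNNE score used by Ting et al. (2017), rather than the original relative score. The constants in Theorems 1 and 2 are not optimised, and we do not claim the lower bounds on steepness for $d\le2$ or small $t$.

## 6 Concluding remarks

Up to constants, iNNE and aNNE have the same limit on how fast more data can hurt, namely $\sqrt t$ per unit of $\log\psi$. They differ in how fast more data can help, and the worst-case ratio has order $\Lambda$. For a single detector, the contamination rate alone places no restriction on the shape of the curve. The corresponding questions for iForest are not addressed here.

## Appendix: Proofs

### Proof of Lemma 1

The bounds $H_n\le1+n$ and $H_{n+1}\le2H_n$ are immediate.

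For fixed $y$ and $Y\sim\mu$, the variable $v(y,Y)$ is uniform on $[0,1]$. This gives $\int H_n\,d\mu\le5$. It also gives (1), because $x\in B_{(y,y')}$ implies $v(y,y')\ge v(y,x)$.

The cone-covering lemma (Devroye et al. 1996, Lemmas 5.5 and 11.1) gives $\mu\{y:v(y,x)\le u\}\le5^du$ for all $x$ and $u>0$. Hence

$$H_n(x)-1\le n\int_0^\infty\tfrac n4e^{-nu/4}\,5^du\,du=4\cdot5^d.\qquad\square$$

### Proof of Lemma 2

Write $D=D_n$ and $H=H_n(x)$. For a shielding point $y$, let $z(y)$ be the winner for $x$ in $D\setminus\{y\}$. This pair is not active in $D$, so its ball contains exactly one point of $D$ besides its centre, namely $y$.

Fix $s>0$ and call a pair *light* if $v_z\le s/n$. For $n\ge12$ and $v>s/n$,

$$nv(1-v)^{n-3}\le4e^{-s/4}e^{-nv/4}.$$

By (1) and a union bound, the probability that some $z(y)$ is not light is at most $16He^{-s/4}$.

Call a set $Q$ of four shielding points *good* if, for each $y\in Q$, the pair $z(y)$ is light and has neither of its points in $Q$. For a finite set $S$, let $B^*(S)$ be the ball of the first light active pair in $S$ that covers $x$, or the empty set if there is none.

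Let $Q$ be good and $\emptyset\ne Q'\subseteq Q$. By (P), $z(y)$ is active in $D\setminus Q'$ for each $y\in Q'$. So $B^*(D\setminus Q')$ has inverse radius greater than $W(x;D)$. Its pair cannot be active in $D$, and therefore the ball contains a point of $Q'$.

It follows that the points of $Q$ can be returned to $D\setminus Q$ one at a time, each falling in $B^*$ of the current set. For given indices in a given order, this has probability at most $(s/n)^4$. The expected number of good sets is thus at most $s^4$.

If there are $u\ge60$ shielding points and all their pairs are light, there are at least $\binom u4-2u\binom u2\ge u^4/48$ good sets. Hence

$$P(N\ge u)\le48(s/u)^4+16He^{-s/4}\qquad(u\ge60).$$

Put $L=\log(eH)$, $u=\lambda L$ and $s=4L\lambda^{1/8}$. For $\lambda\ge60$ this gives

$$P(N\ge\lambda L)\le C\lambda^{-7/2}+Ce^{-\lambda^{1/8}}.$$

Integration proves the lemma. $\square$

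### Proof of Lemma 3

*Counting maximal members.* Say that $S\subseteq D$ is *maximal in $D$* if $S\in\mathcal A$ and no larger subset of $D$ containing $S$ is in $\mathcal A$. We claim that at most $k^j$ sets $S$ with $|D\setminus S|=j$ are maximal in $D$.

This is clear for $j=0$. If $j\ge1$ and such an $S$ exists, then $D\notin\mathcal A$. The set $S$ omits some point $y$ of a fixed certificate of $D$, and is maximal in $D\setminus\{y\}$. Induction proves the claim. By exchangeability, conditionally on the unordered set $D_{n+j}$,

$$P(D_n\text{ is maximal in }D_{n+j}\mid D_{n+j})\le k^j\Big/\binom{n+j}{j}\le j!\,(k/n)^j.\tag{4}$$

*Extending a member.* Fix $S\in\mathcal A$. Call a set $J$ of new points *blocked* if $S$ is maximal in $S\cup J$. Subsets of blocked sets are blocked. Call $J$ *minimal* if it is not blocked but all its proper subsets are. In that case $S\cup J\in\mathcal A$.

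Let $\zeta_j(S)$ and $\tau_j(S)$ be the probabilities that $j$ independent points form a blocked set and a minimal set, respectively. Then $\zeta_0=1$ and $\tau_1=1-\zeta_1$.

Suppose the first $j$ points are blocked but the first $j+1$ are not. Then some minimal set contains the last point, and the points outside that set are blocked. Therefore

$$\zeta_j-\zeta_{j+1}\le\sum_{i=1}^{j+1}\binom j{i-1}\tau_i\,\zeta_{j+1-i}.$$

For $Z(s)=\sum_j\zeta_js^j/j!$, this gives $(\log Z)'(s)\ge1-\sum_{i\ge1}\tau_is^{i-1}/(i-1)!$. Integrating up to $s=n/(2k)$ gives the Harris-type bound

$$\zeta_1\le\frac{\log Z(s)}s+\sum_{i\ge1}\frac{s^i\tau_{i+1}}{(i+1)!}.\tag{5}$$

Now take $S=D_n$ and average over the event $D_n\in\mathcal A$. By (4), $E[Z(s);D_n\in\mathcal A]\le\sum_j2^{-j}=2$. Jensen's inequality gives

$$E[\log Z(s);D_n\in\mathcal A]\le f_n\log(2/f_n).$$

Put $\gamma_l=P(D_l\notin\mathcal A,\ D_{l+1}\in\mathcal A)$. Suppose $i\ge1$ and the next $i+1$ points form a minimal set. Then $D_n$ is maximal in $D_{n+i}$, $D_{n+i}\notin\mathcal A$, and $D_{n+i+1}\in\mathcal A$. By (4), $E[\tau_{i+1};D_n\in\mathcal A]\le i!(k/n)^i\gamma_{n+i}$. Since $E[\zeta_1;D_n\in\mathcal A]=f_n-f_{n+1}+\gamma_n$, (5) yields

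$$f_n-f_{n+1}+\gamma_n\le\frac{2k}nf_n\log\frac2{f_n}+\sum_{i\ge1}\frac{2^{-i}}{i+1}\gamma_{n+i}.\tag{6}$$

*Comparing sample sizes.* On the event defining $\gamma_l$, delete a uniformly chosen one of the first $l$ points. The result satisfies the event defining $\gamma_{l-1}$, unless the deleted point lies in a fixed certificate of $D_l$ or is essential in $D_{l+1}$. For $l>10k$ we have $k+(l+1)/10\le l/5$. Hence $\gamma_{l-1}\ge\frac45(\gamma_l-\eta_{l+1})$, and so

$$\gamma_{n+i}\le(5/4)^i\gamma_n+\sum_{r=1}^i(5/4)^{i-r}\eta_{n+r+1}.$$

The last sum in (6) is therefore at most $\frac56\gamma_n+\frac43\sum_{r\ge1}2^{-r}\eta_{n+r+1}$. $\square$

### Proof of Lemma 4

Put $\Delta(D)=W(x';D)-W(x;D)$, $H=H_\psi(x')$ and $L=\log(eH)$. Write $g-a=g_+-g_-$ for the positive and negative parts.

*The negative part.* By (P), deleting a point can increase $\Delta$ only if the point shields $x'$ or belongs to the winner for $x$. The function $g_-$ is non-increasing in $\Delta$. Exchangeability, Cauchy–Schwarz and Lemmas 1 and 2 give

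$$Eg_-(D_{\psi+1})-Eg_-(D_\psi)\le\frac{E\big[g_-(D_{\psi+1})\,(N(x';D_{\psi+1})+2)\big]}{\psi+1}\le\frac{CL}\psi\|g_-\|_{\psi+1}.\tag{7}$$

*Level sets of the positive part.* Fix $u\in(0,1)$. Put $\mathcal E=\{D:g_+(D)>u\}$ and $F_n=P(D_n\in\mathcal E)$. Membership in $\mathcal E$ means that $\Delta$ lies in an upward-closed set.

We split $\mathcal E$ according to the winner for $x'$. For a pair $z$ covering $x'$, let $\mathcal A_z$ consist of the sets $D$ such that $D\cup z\in\mathcal E$ and $z$ is the winner for $x'$ in $D\cup z$. Let $\mathcal A_0$ consist of the members of $\mathcal E$ in which $x'$ has no winner.

Each $\mathcal A_z$ is 2-certified. Indeed, if $D\notin\mathcal A_z$, one of three cases occurs.

- The pair $z$ is not active in $D\cup z$. A point of $D$ in $B_z$ is a certificate.
- An earlier active pair covers $x'$. By (P), its points in $D$ form a certificate.
- The pair $z$ wins, but $\Delta(D\cup z)$ is too small. Take the points in $D$ of the winner for $x$, if any. In a subset that retains them, $W(x;\cdot)$ is no smaller. So either $z$ no longer wins or $\Delta$ is still too small.

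The arguments for the last two cases show that $\mathcal A_0$ is also 2-certified.

Let $\nu$ be the measure consisting of a unit mass at the symbol $0$ and $\psi(\psi-1)\mu^2$ on the pairs covering $x'$. Put $f(0)=P(D_\psi\in\mathcal A_0)$ and $f(z)=P(D_{\psi-2}\in\mathcal A_z)$. Define $\tilde f$ in the same way with one more sample point. Winners are unique, so

$$F_\psi=\int f\,d\nu,\qquad F_{\psi+1}\ge\int\tilde f\,d\nu.$$

Apply Lemma 3 to each family and integrate against $\nu$.

To bound the error terms, consider an essential point of $D\in\mathcal A_z$. Deleting it from $D\cup z$ either increases $W(x;\cdot)$ or activates an earlier pair covering $x'$. Almost surely, the only other pair with radius $r_z$ is the reverse of $z$, and at most one deletion activates it. So there are at most $N(x;D\cup z)+N(x';D\cup z)+1$ essential points. Write $\eta_l(z)$ for the quantity in Lemma 3. Uniqueness of winners gives

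$$(l+2)(l+1)\int\eta_l(z)\,\mu^2(dz)\le P\big(N(x;D_{l+2})+N(x';D_{l+2})+1>l/10\big)\le\frac{C\log^3l}{l^3}.$$

The last step uses Lemma 2 and $H_n\le1+n$. The same bound holds for the error terms of $\mathcal A_0$. Only indices $l\ge\psi$ occur, so

$$F_\psi-F_{\psi+1}\le\frac4{\psi-2}\int f\log\frac2f\,d\nu+\frac C{\psi^2}.$$

Put $\rho(0)=1$ and $\rho(z)=e^{-\psi v_z/4}$. Since $f(z)\le(1-v_z)^{\psi-2}$, we have $f\le\rho^2$. By (1), $\int\rho\,d\nu\le4H$. Jensen's inequality now gives

$$\int f\log\frac2f\,d\nu\le2\int f\log\frac{2\rho}f\,d\nu\le2F_\psi\log\frac{8H}{F_\psi}.$$

*Integrating over levels.* We have $\int_0^1F_\psi\,du=Eg_+(D_\psi)\le\|g_+\|_\psi$. Let $g^*$ be the decreasing rearrangement of $g_+(D_\psi)$ on $[0,1]$. Then

$$\int_0^1F_\psi\log\frac1{F_\psi}\,du=\int_0^1g^*(p)\Big(\log\frac1p-1\Big)dp\le\|g_+\|_\psi,$$

because $\int_0^1(\log(1/p)-1)^2dp=1$. Hence

$$Eg_+(D_\psi)-Eg_+(D_{\psi+1})\le\frac{CL}\psi\|g_+\|_\psi+\frac C{\psi^2}.$$

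Adding (7) completes the proof. $\square$

### Proof of Theorem 1

The claim is trivial if $\psi<22$ or $t>\psi^2$, so assume otherwise. Fix $x,x'$, and define $\Delta$ and $L$ as in the previous proof.

Let each ensemble member independently have size $\psi+1$ with probability $s$, and size $\psi$ otherwise. Put

$$a(s)=E\chi\Big(\sum_i\Delta(D^i)\Big),\qquad g_s(D)=E\chi\Big(\Delta(D)+\sum_{i\ge2}\Delta(D^i)\Big).$$

Then $-a'(s)=t\,[Eg_s(D_\psi)-Eg_s(D_{\psi+1})]$.

The variables $g_s(D^i)-a(s)$ are projections, onto mutually orthogonal subspaces, of a centred variable with variance at most $\frac14$. Thus

$$(1-s)\|g_s-a(s)\|_\psi^2+s\|g_s-a(s)\|_{\psi+1}^2\le\frac1{4t}.$$

Lemma 4 gives

$$-a'(s)\le\frac{CL\sqrt t}\psi\big(s^{-1/2}+(1-s)^{-1/2}\big)+\frac{Ct}{\psi^2}.$$

Integrate over $s$ and use $t\le\psi^2$. Exchanging $x$ and $x'$ replaces $a$ by $1-a$, so we obtain both bounds in

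$$-\frac{C\sqrt t}\psi\log(eH_\psi(x'))\le a(1)-a(0)\le\frac{C\sqrt t}\psi\log(eH_\psi(x)).$$

By Lemma 1, $\int H_\psi\,d\mu_N\le10$ and $\int H_\psi\,d\mu_A\le\min\{1+\psi,\ 1+4\cdot5^d,\ 5/\varepsilon\}$. Average over $x$ and $x'$ and apply Jensen's inequality. $\square$

### Proof of Theorem 2

The ratio $\Lambda/\psi$ is non-increasing in $\psi$, so summing Theorem 1 gives the lower bounds on $w^\uparrow$ and $w^\downarrow$. We now construct examples.

*Step 1: reduction to mean scores.* We use bounded components placed far apart, each a finite union of two-dimensional spheres carrying uniform measures. The *local score* of a point is $W$ computed from the sample points in its own component. It differs from the true score by an amount that tends uniformly to zero as the components are separated.

The components form a *foreground* and a *background*. The foreground contains all anomalies, and normal instances of total $\mu$-probability at most $1/20$. So the background carries at least $9/10$ of $\mu_N$. By symmetry, all anomalies will have the same local score distribution, as will all background points.

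Let $R_n$ be the logarithm of the ratio of the anomaly mean to the background mean at sample size $n$. Suppose that, over the range of sizes used, both coefficients of variation are at most $C_0$ and $R_n$ moves in one direction by at least $\kappa$ per step. Take

$$j=\lceil100C_0/(\kappa\sqrt t)\rceil.$$

Rescaling the background adds a constant to $R_n$. We can therefore arrange that $R_\psi$ and $R_{\psi+j}$ have opposite signs and absolute values at least $50C_0/\sqrt t$.

By Chebyshev's inequality, each ensemble average has relative error at most $10C_0/\sqrt t$ with probability at least 0.99. For $t\ge t_0$, an anomaly and a background point are thus strictly ordered one way at $\psi$, and the other way at $\psi+j$, each with probability at least 0.98. One AUC is at least 0.882 and the other is at most 0.118. The AUC rises if $R_n$ decreases.

A gap greater than $\frac12$ survives at a large finite separation. In our constructions there are almost surely no ties among the distances from a sample point, so $W$ is almost surely continuous in the configuration. The gap therefore also survives weak approximation of $\mu_N$ and $\mu_A$ by a regular pair.

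*Step 2: rises and falls with $\kappa=c/\psi$.* Fix $x$ on the unit sphere in $\mathbb R^3$, and let $e_i$ be its mean score from $i$ uniform points on that sphere.

With two points, $W>w$ requires both to lie within $2/w$ of $x$, which has probability at most $w^{-4}$. By (P), the score from $i$ points is at most the maximum of the two-point scores. So its first two moments are $O(i^2)$. Also $e_0=e_1=0$ and $e_2>0$. Moreover $e_3<3e_2$, because two of the three two-point scores are positive together with positive probability.

Put

$$M(\lambda)=e^{-\lambda}\sum_ie_i\lambda^i/i!,\qquad\sigma(\lambda)=\lambda M'(\lambda)/M(\lambda).$$

The continuous function $\sigma$ is not constant. Otherwise its limit at zero would force $M(\lambda)=e_2\lambda^2/2$, and hence $e_3=3e_2$. Fix $\lambda_1,\lambda_2$ with $\sigma(\lambda_1)\ne\sigma(\lambda_2)$.

For a sphere of probability $p$, the mean local score is $M_n=Ee_I$ with $I\sim\mathrm{Bin}(n,p)$, and $M_{n+1}-M_n=pE(e_{I+1}-e_I)$. If $n\to\infty$ and $np\to\lambda>0$, then

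$$n\log(M_{n+1}/M_n)\to\sigma(\lambda),$$

and the coefficient of variation stays bounded. Both statements are uniform for $\lambda$ in compact subsets of $(0,\infty)$.

Give the foreground total probability $\varepsilon+1/20$ and the background the rest. Divide each equally among spheres, so that $\psi p$ is close to $\lambda_1$ in one group and to $\lambda_2$ in the other. Spread the anomalies uniformly over the foreground.

For $\psi\ge\psi_0$ and $\psi\le n\le(1+c)\psi$, $R_n$ then moves by at least $c/\psi$ per step. Exchanging $\lambda_1$ and $\lambda_2$ reverses the direction. For large $t_0$ and $\psi_0$, this range contains the $j$ steps required in Step 1. This settles $w^\downarrow$, and also $w^\uparrow$ when $\Lambda$ is below any fixed absolute constant.

*Step 3: rises with $\kappa=c\Lambda/\psi$.* Assume that $\Lambda$ exceeds a large absolute constant. Put $K=\lceil e^{\Lambda/100}\rceil$, and let $\ell>1$ solve $K\ell e^{-\ell}=1/100$. Then $\ell\asymp\Lambda$.

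Choose unit vectors $u_1,\dots,u_K\in\mathbb R^{d-3}$ at mutual distances at least 1.2. They exist because a pair of random normalised sign vectors violates this with probability at most $e^{-0.039(d-3)}$.

Let $\Sigma\subset\mathbb R^3$ be a sphere of radius 0.1. A foreground component consists of an anomalous *core* $\{0\}\times\Sigma$ and $K$ normal *satellites* $\{u_i\}\times\Sigma$. Distances are at most 0.2 within a sphere, lie in $[1,1.02]$ between the core and a satellite, and lie in $[1.2,2.01]$ between satellites.

Use $J=\lceil100\varepsilon\psi\rceil$ components. Each core has probability $\varepsilon/J\le1/(100\psi)$, and each satellite has probability $\ell/\psi$. The satellites have total probability at most

$$(100\varepsilon+1/\psi)K\ell\le101e^{1-\Lambda}K\ell\le1/20.$$

The remaining probability goes to background spheres as in Step 2, with $\psi p$ close to 1. The logarithm of their mean score changes by $O(1/\psi)$ per step.

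Let $W_n$ be the local score of a core point, for $\psi\le n\le\psi+\psi/\ell$. A score above 1 requires both points of the winner to lie in the core. The two-point bound of Step 2 therefore gives $EW_n^2\le C$.

Consider the event that the core is empty, one satellite holds exactly one point, and every other satellite holds at least two. A given satellite holds exactly one point with probability at least $\ell e^{-\ell}/3$. Conditionally on this, each other satellite holds at most one point with probability at most $2\ell e^{-\ell}$, and the core is occupied with probability at most 0.02. So the event has probability at least $0.96/300>1/400$.

On this event, the hypersphere of the lone point covers the core, and $W_n\ge1/3$. Adding a point to its satellite makes the score zero. Consequently,

$$EW_n\ge\frac1{1200},\qquad E(W_n-W_{n+1})_+\ge\frac{\ell}{1200\psi}.$$

By (P), the score can increase only if the new point belongs to the new winner. Hence

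$$E(W_{n+1}-W_n)_+\le\frac{2EW_{n+1}}{n+1}\le\frac C\psi.$$

The coefficients of variation are thus bounded, and $R_n$ decreases by at least $c\Lambda/\psi$ per step. For $t\ge t_0$, the $j$ of Step 1 is at most $\psi/\ell$. This gives the bound on $w^\uparrow$. $\square$

### A construction used for Theorems 3 and 4

Let $F_{NN},F_{NA},F_{AA}$ be distributions on $[0,1]$. In the *ideal model*, each sample point is normal with probability $\alpha$. Its distances to the two test instances are drawn independently from the distributions indexed by the two labels involved.

We claim that there is a sequence of regular problems with the same $\varepsilon$ for which, at every $\psi$, each strict ordering of the aNNE scores has lower limiting probability at least its ideal probability.

Take $M$ normal and $M$ anomalous sites, uniform within each class. Draw symmetric weights $w_{ij}$ independently from the appropriate distributions. For small $\delta>0$, the distances $1+\delta w_{ij}$ are Euclidean, because the Gram matrix of the edges at a vertex of a regular simplex is positive definite and stays so under small perturbations. The affine change of distances preserves comparisons of sums.

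As $M\to\infty$, all sites used in two independent runs of the experiment are distinct with probability tending to one. So the probability of either strict ordering, as a function of the weights, has mean tending to its ideal value and variance tending to zero. For any finite range of $\psi$, choose weights that give a good approximation, and replace the sites by sufficiently small cubes. A diagonal argument proves the claim.

### Proof of Theorem 3

Fix $x,x'$. Let $y_i$ be the nearest neighbour of $x'$ in $D^i$, and put $T_i=-\log(1-v(x',y_i))$. The density of $y_i$ with respect to $\mu$ is $\psi e^{-(\psi-1)T_i}$, and $T_i$ is exponential with rate $\psi$. The likelihood ratio of $\mathbf y=(y_1,\dots,y_t)$ between sizes $\psi'$ and $\psi$ is

$$\lambda^t\exp\Big(-(\psi'-\psi)\sum_iT_i\Big).$$

The Neyman–Pearson lemma gives $E_{\psi'}g\le\Phi_\lambda(E_\psi g)$ for every $[0,1]$-valued function $g$ of $\mathbf y$.

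Let $g_\psi(\mathbf y)$ be the conditional expectation of the $\chi$ term defining $A_{\rm a}(\psi)$. Given $y_i$, the other points of $D^i$ are independent with law $\mu$ conditioned to lie outside $B_{(x',y_i)}$. Adding more such points leaves $q(x';D^i)$ unchanged and cannot increase $q(x;D^i)$. Thus $g_{\psi'}\le g_\psi$, and

$$E_{\psi'}g_{\psi'}\le\Phi_\lambda(E_\psi g_\psi).$$

The function $\Phi_\lambda$ is concave, since its derivative $\lambda^te^{-(\lambda-1)G_t^{-1}(a)}$ decreases in $a$. Averaging over $x,x'$ proves the upper bound in (2). Exchanging their roles proves the lower bound. The logarithmic bound follows from

$$\max_uuG_t'(u)=\frac{t^te^{-t}}{(t-1)!}\le\sqrt{\frac t{2\pi}}.$$

For sharpness, let $F_{NA}$ be the point mass at $1/(2t)$. Let $F_{NN}$ be the law of $\min\{\xi/(2\theta),1\}$ with $\xi$ standard exponential, and take any $F_{AA}$. If no anomaly is sampled, the anomaly's total score is $\frac12$. The normal instance's total is smaller with probability $G_t(\theta\psi)$, and ties have probability zero. Let $\varepsilon\to0$ and apply the construction above. Exchanging $F_{NN}$ and $F_{NA}$ gives $1-G_t(\theta\psi)$. $\square$

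### Proof of Theorem 4

*Necessity.* Fix $x\ne x'$ and let $Y\sim\mu$. The variable $\min\{m(x,Y),m(x',Y)\}$ has a continuous distribution function. Applying that function to it gives a uniform variable $U$. Put

$$h_{x,x'}(u)=P\big(m(x',Y)<m(x,Y)\mid U=u\big).$$

The anomaly scores higher exactly when the sample point with the smallest $U$ is closer to $x'$. That minimum has density $\psi(1-u)^{\psi-1}$. Averaging over $x,x'$ gives (3). Sequences of the form (3) are closed under pointwise limits, by weak-* compactness of $\{h:0\le h\le1\}$.

*Sufficiency.* We build an ideal model in which the smaller of a sample point's two distances is uniform on $[0,1]$ and, given its value $u$, is the distance to $x'$ with probability $h(u)$.

Put $I(u)=\int_0^uh$. Let $u_0\le1$ be the first point at which $I(u)=\alpha$ or $u-I(u)=\varepsilon$. On $[0,u_0)$, define the distribution functions by

$$F_{NN}(u)=I(u)/\alpha,\qquad F_{AA}(u)=(u-I(u))/\varepsilon,\qquad F_{NA}(u)=0.$$

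This gives the required behaviour up to $u_0$. If $u_0<1$, the sample points whose two distances both exceed $u_0$ have probability $1-u_0$ and all belong to one class. Continue on $(u_0,1)$ as follows.

- If that class is normal, give $F_{NN}$ hazard rate $h(u)/(1-u)$ and $F_{NA}$ hazard rate $(1-h(u))/(1-u)$.
- If it is anomalous, give these two rates to $F_{NA}$ and $F_{AA}$, respectively.

Place any remaining mass at 1. In both cases the smaller distance has hazard rate $1/(1-u)$, of which a fraction $h(u)$ belongs to $x'$. Ties have probability zero, so the ideal AUC is (3). The construction above completes the proof. $\square$
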